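# SigTree: Sharp Bounds on the Working Memory and Rank of Residual Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much working memory is needed to run a residual recurrent network. Consider a tanh FastRNN with residual weight $O(1/T)$, bounded weight norms, $D$ input features and any number of hidden units. In the worst case, predicting its output to accuracy $\epsilon$ in one pass over $T$ inputs takes

$$\min\{T,e^{\Lambda}\}\cdot e^{o(\Lambda)}\ \text{ bits},\qquad \Lambda=\sqrt{D\,\log(1/\epsilon)\,\log\log(1/\epsilon)} .$$

On long sequences, the rank to which the recurrent matrix can be reduced obeys the same law. The upper bound is attained by SigTree, a multiscale summary of the input that serves all such networks at once, including FastGRNNs with slow gates. The lower bound holds against every architecture and every randomized algorithm. The same ideas determine the optimal storage of a $D$-dimensional path for solving analytic controlled differential equations, which is $\exp((1+o(1))\sqrt{2\log D\,\log(1/\epsilon)})$. The standard representation by piecewise signatures needs at least the $(\sqrt2-o(1))$-th power of this.

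## 1 Introduction

**Objective**: A microcontroller keeps a model's weights in flash memory and its hidden state in a much smaller RAM. This paper asks how far the state of a wide recurrent network can be compressed without changing its predictions. It gives the answer for residual networks, including the constant in the exponent.

**FastRNN and FastGRNN**: Kusupati et al. [1] designed these architectures for devices with 2 KB of RAM. They showed that a residual weight $\alpha=O(1/T)$ makes FastRNN's convergence and generalization bounds independent of the sequence length $T$. Their compression results were empirical, with the hidden dimension and the rank set by validation. Their analysis leaves open whether the state can be bounded independently of the original width and of $T$, and what the best bound is.

**The linear case**: Write $L=\log(1/\epsilon)$. For $s\le T$ and bounded $M$, the matrix $(I+M/T)^s$ is within $\epsilon$ of a polynomial in $s$ of degree $O(L)$. A linear FastRNN of any width can therefore be run from $O(DL)$ moments of its input. One might expect a polylogarithmic state to suffice for tanh as well. It does not, although the required state is smaller than every power of $1/\epsilon$.

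**SigTree**: The upper bound comes from a tree of nested time intervals. Short intervals store low-order statistics of the input, and each step towards the root adds one order. All depths then cost about the same memory, while their gains in accuracy multiply. A tree of depth $j$ and branching factor $Q$ reaches error about $Q^{-j^2/2}$ with about $Q^j$ numbers.

**Contributions**: First, this paper constructs SigTree and proves that it suffices for every analytic residual recurrence, with no smallness condition on the weights. Second, it proves a matching lower bound, by building a FastRNN that stores $\min\{T,e^\Lambda\}e^{-o(\Lambda)}$ arbitrary bits and recalls any one of them on request. Buffering the whole input is thus optimal, up to a factor $e^{o(\Lambda)}$, until $T$ reaches $e^\Lambda$, and the requirement saturates there. Third, it solves the corresponding storage problem for controlled differential equations.

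## 2 Related Work

**Compression**: Hutter, Gül and Bölcskei [2] and Pan, Hutter and Bölcskei [3] determined the number of bits needed to describe linear and Lipschitz fading-memory systems. Wang, Wang and Ziyin [4] studied width-independent compression of feedforward networks. These works measure the size of a model. The present paper measures what must be remembered about the input. It uses the known correspondence between low-rank RNNs and low-dimensional dynamical systems [5].

**Signatures**: Iterated integrals, and the expansion of a controlled system in them, are due to Chen [6] and Fliess [7]. Discrete versions appear in [8, 9]. Fermanian et al. [10] applied the expansion to residual RNNs, and Hanson and Raginsky [11] to neural ODEs. For sigmoidal networks, both need smallness conditions to make a single series converge.

**Piecewise signatures**: The log-ODE method and neural rough differential equations [12] store signatures of one degree on the intervals of one partition. The closest work is that of Ferrucci, Perrée and Lyons [13], who study the storage cost of this representation as the degree and the number of intervals vary. Theorem 3.4 finds the optimum over all representations and shows that a single partition cannot attain it. The estimate used at each depth of SigTree is a version of the one behind Lyons' extension theorem [14]. Expansion orders that grow towards the root were used earlier in panel clustering for integral equations [15].

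**Lower bounds on state size**: Reductions from the index problem [16] are a standard way to bound the state needed for recall tasks [17]. The Borsuk–Ulam theorem plays the same role for continuous encodings [18], and commutators are a classical tool of nonlinear control. The new element here is a multiscale arrangement of commutators that stores as much as SigTree permits.

## 3 SigTree and the Memory of FastRNN

**Notation**: An input is $X=(x_1,\dots,x_T)$ with $x_t\in[-1,1]^D$. Logarithms are natural, $L=\log(1/\epsilon)$ and $\Lambda=\sqrt{DL\log L}$. The dimension $D$ and the norm bound $R\ge1$ are fixed, and constants $c,C$ may depend on them. Asymptotic statements refer to $\epsilon\to0$ and are uniform in $T$ and in the hidden dimension $\hat D$.

**Networks**: A FastRNN computes $f(X)=v^\top h_T$, where $h_0=0$ and

$$h_t=\beta h_{t-1}+\alpha\tanh(Wx_t+Uh_{t-1}+b).\tag{1}$$

Two classes are considered. Both allow any $\hat D$ and require $\alpha,\beta\in[0,1]$ with $\alpha,1-\beta\le R/T$.

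- In $\mathcal F_\infty(R)$, the vector $v$ and every row of $W$ and $U$ have $\ell_1$ norm at most $R$. Biases are arbitrary.
- In $\mathcal F_2(R)$, the spectral norms of $W,U$ and the Euclidean norms of $b,v$ are at most $R$. This includes the Frobenius-bounded networks analysed in [1].

The upper bound covers a larger family. Consider

$$h_t=h_{t-1}+\tfrac1T F(x_t,h_{t-1}),\qquad h_0=0,\qquad f(X)=v^\top h_T,\tag{2}$$

and let $\mathcal K$ be the set of states reached on all inputs. Call $f$ **$R$-regular** if two conditions hold for some norm on $\mathbb C^{\hat D}$. First, $|v^\top h|\le R\|h\|$ for all $h$. Second, the real map $F$ extends holomorphically, with $\|F\|\le R$, to

$$\{(x,h):\ \operatorname{dist}_\infty(x,[-1,1]^D)<1/R,\ \operatorname{dist}(h,\mathcal K)<1/R\}.$$

Both FastRNN classes are $C$-regular. So is a sigmoid-gated FastGRNN with the norm bounds of $\mathcal F_\infty(R)$ and *slow gates*, meaning that $\nu\le R/T$ and every gate bias is at least $\log(T/R)$. Appendix A verifies these claims.

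**Predictors**: A predictor has a fixed initial state, updates it by $s_t=\mathrm{upd}_t(s_{t-1},x_t)$ and returns $\mathrm{out}(s_T)$. It may depend arbitrarily on $f$, $T$ and $\epsilon$. Three costs are associated with $f$.

- $\mathrm{Mem}_\epsilon(f)$ is the least number of state bits of a randomized predictor that, on each input, is $\epsilon$-accurate with probability at least $2/3$.
- $\mathrm{Dim}_\epsilon(f)$ is the least number of real state variables of a predictor with continuous maps that is $\epsilon$-accurate on all inputs. This covers LSTMs, GRUs and state-space models at infinite precision.
- $\mathrm{Rank}_\epsilon(f)$ is the least rank of $U$ in a network (1), with unrestricted width and weights, that is $\epsilon$-accurate on all inputs.

### 3.1 SigTree

For $p\in\mathbb N_0^D$, let $\phi_p(x)=\prod_i\cos(p_i\arccos x_i)$ be the tensor Chebyshev polynomial. Regard $p$ as a letter. A word $w=p^1\cdots p^k$ has length $|w|=k$ and degree $\deg w=\sum_i\|p^i\|_1$. The *signature* of an interval $I$ of time steps has entries

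$$S_w(I)=T^{-k}\sum_{t_1<\dots<t_k\text{ in }I}\phi_{p^1}(x_{t_1})\cdots\phi_{p^k}(x_{t_k}).$$

As a series in noncommuting letters, it is the time-ordered product

$$S(I)=\prod_{t\in I}\Big(1+\frac1T\sum_p\phi_p(x_t)\,p\Big).\tag{3}$$

It can therefore be updated online, and the signatures of consecutive intervals multiply.

Set

$$J=\lceil L^2\rceil,\qquad H=\lceil L\log L\rceil,\qquad Q=\lceil L^{D/2}\rceil,\qquad j=\Big\lceil\sqrt{2L/\log Q}\Big\rceil+2 .$$

At depth $m$, cut the time axis at the points $\lfloor iT/(JQ^m)\rfloor$. This gives $JQ^m$ blocks, each the union of $Q$ blocks at depth $m+1$. For every block $I$ at depth $m\in\{0,\dots,j\}$, **SigTree** stores

$$S_w(I)\quad\text{for all $w$ with }\ |w|\le k_m:=j-m+5\ \text{ and }\ \deg w\le H.\tag{4}$$

If $T\le JQ^j$, it stores the input itself.

#### 3.1.1 Analysis

There are roughly $Q^k$ admissible words of length $k$, so every depth holds roughly $Q^j$ numbers. A block's missing entries are estimated by multiplying the estimates for its children. An error on a word of length $k$ matters $Q^k$ times less at the parent's scale. Moving up to depth $m$ thus gains a factor of about $Q^{-(j-m)}$, and the total gain is about $Q^{-j^2/2}\approx\epsilon$.

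**Theorem 3.1 (Memory Upper Bound).** *For small $\epsilon$, the SigTree of $X$ determines $f(X)$ to within $\epsilon$ for all $R$-regular $f$ simultaneously. Every such $f$ satisfies*

$$\mathrm{Mem}_\epsilon(f),\ \mathrm{Dim}_\epsilon(f),\ \mathrm{Rank}_\epsilon(f)\ \le\ \min\{T,e^\Lambda\}\,e^{o(\Lambda)} .$$

*Randomization can be removed at the cost of $L^{O(1)}\log T$ additional bits.*

**Theorem 3.2 (Memory Lower Bound).** *For small $\epsilon$ and every $T$, there is an $f\in\mathcal F_\infty(1)$ with $\alpha=1/T$ and $\beta=1-\alpha$ such that*

$$\mathrm{Mem}_\epsilon(f)\ \ge\ \min\{T,e^\Lambda\}\,e^{-o(\Lambda)} .$$

*If $T\ge\epsilon^{-2}$, then also $\mathrm{Dim}_\epsilon(f),\mathrm{Rank}_\epsilon(f)\ge e^{(1-o(1))\Lambda}$.*

The two bounds match, and their leading exponent does not depend on $R$. The summary in Theorem 3.1 is computed without knowing the network, whereas the predictor in Theorem 3.2 may be tailored to it. In the worst case, that knowledge saves only a factor $e^{o(\Lambda)}$.

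The Frobenius bounds used in [1] force the singular values of $U$ to decay. Even so, they leave the order of the exponent unchanged.

**Theorem 3.3 (Lower Bound under Frobenius Constraints).** *For small $\epsilon$ and $T\ge1/\epsilon$, there is a FastRNN $f$ with $\alpha=1/T$, $\beta=1-\alpha$ and $\|W\|_F,\|U\|_F,\|b\|_2,\|v\|_2\le1$ such that $\mathrm{Mem}_\epsilon(f)\ge\exp(c\sqrt{L\log L})$.*

### 3.2 Controlled Differential Equations

Let $x:[0,1]\to[-1,1]^D$ be measurable, so that it is the derivative of a Lipschitz path. Consider

$$h'(s)=\sum_{i=1}^D x_i(s)F_i(h(s)),\qquad h(0)=0,\qquad f(x)=v^\top h(1).\tag{5}$$

Regularity is defined as above, with $F(x,h)=\sum_ix_iF_i(h)$. An *$\epsilon$-code* is a map of $x$ from which $f(x)$ can be recovered to within $\epsilon$ for every $R$-regular equation (5). The input now enters linearly, so SigTree needs only $D$ letters and takes $Q=D$.

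**Theorem 3.4 (Optimal Path Storage).** *Let $D\ge2$ and $R\ge3$. The least number of bits in an $\epsilon$-code and the least number of real coordinates in a continuous $\epsilon$-code are both*

$$\exp\Big((1+o(1))\sqrt{2L\log D}\Big).$$

*The lower bound holds already for linear equations. Any $\epsilon$-code consisting of the signatures or log-signatures of one degree on one fixed partition has at least $\exp((2-o(1))\sqrt{L\log D})$ coordinates.*

### 3.3 Piecewise-Linear Non-linearities

To permit integer arithmetic, [1] trains with piecewise-linear non-linearities. For wide networks, this substitution makes the worst-case memory polynomial in $1/\epsilon$.

**Proposition 3.5.** *Replace tanh in (1) by $\mathrm{clip}(y)=\max\{-1,\min\{1,y\}\}$. For small $\epsilon$ and $T\ge1/\epsilon$, some network obeying the bounds of $\mathcal F_\infty(1)$ has $\mathrm{Mem}_\epsilon(f)\ge c\,\epsilon^{-1/3}$.*

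## 4 Conclusions

This paper showed that, on long sequences, the worst-case working memory and recurrent rank of norm-bounded FastRNNs are both $\exp((1+o(1))\sqrt{DL\log L})$. One multiscale summary attains this for all analytic residual recurrences, and no architecture improves the exponent.

The results are asymptotic in $\epsilon$ for fixed $D$ and $R$, so they do not predict the size of a particular trained model. They concern only the state: no bound is claimed on the storage for the decoder or on the width of the low-rank network. The exact constant in the exponent under Frobenius constraints remains open.

## A Upper Bound Analysis for SigTree

**Regularity of the networks**: FastRNN has the form (2) with

$$F=T\alpha\tanh(Wx+Uh+b)-T(1-\beta)h .$$

In $\mathcal F_\infty(R)$, states satisfy $\|h_t\|_\infty\le R$. In $\mathcal F_2(R)$, Grönwall's inequality gives $\|h_t\|_2\le C$. On a complex neighbourhood of radius $1/(4R\sqrt D)$, each pre-activation $y$ has $|\operatorname{Im}y|\le1/2$, so $|\tanh y|\le\min\{1,2|y|\}$. Hence $\|F\|\le C$ in the respective norm.

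FastGRNN sets $y=Wx_t+Uh_{t-1}$, $z=\mathrm{sigmoid}(y+b_z)$ and

$$h_t=(\zeta(1-z)+\nu)\odot\tanh(y+b_h)+z\odot h_{t-1},\qquad \zeta,\nu\in[0,1].$$

With slow gates, $\|h_t\|_\infty\le1+\nu t\le1+R$. On the same neighbourhood, $T|1-z_i|\le Re^{|y_i|}\le C$. So $F=T(1-z)\odot(\zeta\tanh(y+b_h)-h)+T\nu\tanh(y+b_h)$ is bounded as required.

From now on $f$ is $R$-regular. Cauchy's estimate bounds the derivatives of $F$ in $h$ and in $x$ by $2R^2$ when $x\in[-1,1]^D$ and $\operatorname{dist}(h,\mathcal K)<1/(2R)$. Small perturbations of a trajectory therefore grow by a factor of at most $e^{2R^2}$.

If $T\le JQ^j$, it suffices to store each input coordinate to $O(L^2)$ bits, or exactly in the case of real states. Assume $T>JQ^j$ until the last step of this appendix. Write $\mu(I)=|I|/T$. A block at depth $m\le j$ has $\mu(I)\le2/(JQ^m)$, and always $|S_w(I)|\le\mu(I)^{|w|}/|w|!$.

**Expansion over one block**: The following is a discrete Chen–Fliess expansion whose bounds do not involve $\hat D$.

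**Lemma A.1.** *Let $\rho=1+1/(2R)$. For $1\le|w|\le T/(8R^2)$, there are holomorphic maps $G_w$ on $\{h:\operatorname{dist}(h,\mathcal K)<1/(2R)\}$, real on real arguments, with*

$$\sum_{|w|=k}\rho^{(\deg w)/2}\|G_w(h)\|\le(C_1k)^k.\tag{6}$$

*If $\mu(I)\le1/(8R^2)$, then running the steps of $I$ from $h$ gives $h+\sum_{1\le|w|\le|I|}S_w(I)G_w(h)$.*

*Proof.* Fix $k\le T/(8R^2)$ and inputs $x^1,\dots,x^k$ in the complex domain of $F$. Let $g(u)$ be the displacement produced by the successive steps $h\leftarrow h+u_iF(x^i,h)$. Put $\varrho=1/(4R^2k)$. For $|u_i|\le\varrho$, the displacement never exceeds $1/(4R)$, so $g$ is holomorphic and bounded by $1$ on this polydisc. Define

$$\Delta_k(x^1,\dots,x^k;h)=\sum_{B\subseteq[k]}(-1)^{k-|B|}g(\mathbf 1_B/T).$$

This sum retains exactly those Taylor terms of $g$ that involve every $u_i$. Since $\varrho T\ge2$, Cauchy's estimate gives

$$\|\Delta_k\|\le\Big(\sum_{n\ge1}(\varrho T)^{-n}\Big)^k\le(8R^2k/T)^k .$$

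A step of size zero does nothing. By Möbius inversion, the displacement over $I$ is therefore

$$\sum_{k\ge1}\ \sum_{t_1<\dots<t_k\text{ in }I}\Delta_k(x_{t_1},\dots,x_{t_k};h).$$

Let $G_w(h)$ be the Chebyshev coefficients of $T^k\Delta_k$ in its $Dk$ input variables. This gives the expansion. The Bernstein ellipse with parameter $\rho$ lies within $1/(2R)$ of $[-1,1]$, so the standard coefficient bound yields $\|G_w\|\le2^{Dk}(8R^2k)^k\rho^{-\deg w}$. Summing geometric series gives (6). ∎

**Reconstruction of signatures**: Let $K=\lceil L/\log L\rceil$, and let $\mathcal W$ be the set of words with $|w|\le K$ and $\deg w\le H$. It contains all prefixes and suffixes of its words, so series restricted to $\mathcal W$ can be multiplied. The norm

$$\|S\|_y=\sum_{k=0}^Ky^k\max_{w\in\mathcal W,\ |w|=k}|S_w|$$

is submultiplicative, and $\|S(I)\|_y\le e^{y\mu(I)}$. Suppose $I$ is split into consecutive intervals $I_i$, with estimates $\hat S_i$ of their signatures. Expanding the product gives

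$$\Big\|\prod_i\hat S_i-S(I)\Big\|_y\le e^{y\mu(I)}\Big(\exp\Big(\sum_i\|\hat S_i-S(I_i)\|_y\Big)-1\Big).\tag{7}$$

Suppose the entries (4) are known to within $\delta=e^{-L^2/2}$. At depth $j$, let $\hat S(I)$ have constant term $1$, the stored entries, and zero on longer words. At depth $m<j$, multiply the children's estimates and then overwrite the entries of length at most $k_m$ by the stored ones.

**Lemma A.2.** *For small $\epsilon$, every block at depth $0$ satisfies $\|\hat S(I)-S(I)\|_J\le9\epsilon Q^{-j}$.*

*Proof.* Let $y_m=JQ^m$, and let $E_m$ be the largest value of $\|\hat S(I)-S(I)\|_{y_m}$ at depth $m$. In any of these norms, errors in a block's stored entries contribute at most

$$\delta_1=(j+5)\,\delta\,y_j^{\,j+5}=e^{-L^2/2+O(L)} .$$

Since $y_m\mu(I)\le2$ at depth $m$, we have $E_j\le e^2+\delta_1\le8$.

Suppose $E_{m+1}\le8$. The unstored words of a child have length at least $k_{m+1}+1$. In the parent's norm, that child's error is thus at most $Q^{-k_{m+1}-1}E_{m+1}+\delta_1$. The errors of the $Q$ children sum to at most

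$$s=Q^{-k_{m+1}}E_{m+1}+Q\delta_1\le1 .$$

By (7), their product has error at most $e^2(e^s-1)\le15s$. Overwriting adds at most $\delta_1$. Since $k_{m+1}=j-m+4$ and $15Q^{-5}\le1/2$,

$$E_m\le\tfrac12Q^{-(j-m-1)}E_{m+1}+16Q\delta_1 .$$

In particular $E_m\le8$. Iterating gives $E_0\le8Q^{-j(j-1)/2}+32Q\delta_1$. Finally, $j(j-1)/2\ge(j-2)^2/2+j$ for $j\ge4$, and $Q^{-(j-2)^2/2}\le\epsilon$. ∎

**Decoding**: Start from $\hat h=0$. For each of the $J$ blocks at depth $0$, in order, apply

$$\hat h\leftarrow\hat h+\sum_{w\in\mathcal W,\ |w|\ge1}\hat S_w(I)\,G_w(\hat h),$$

and return $v^\top\hat h$. By Lemmas A.1 and A.2, one update differs from running the block exactly from $\hat h$ by at most

$$\sum_{k>K}\Big(\frac{2eC_1}J\Big)^k+\rho^{-H/2}\sum_{k\ge1}\Big(\frac{2eC_1}J\Big)^k+9\epsilon Q^{-j}\sum_{k=1}^K\Big(\frac{C_1k}J\Big)^k .$$

The three terms account for long words, words of high degree and reconstruction. They are at most $e^{-2L+o(L)}$, $\epsilon^2$ and $9\epsilon Q^{-j}$ respectively, so each is $o(\epsilon/J)$. Each error is later amplified by at most $e^{2R^2}$. By induction over the blocks, $\hat h$ stays within $o(\epsilon)$ of the true trajectory, and hence in the domain of Lemma A.1. The output has error $o(\epsilon)$.

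**Number of entries**: For $1\le k\le j+5$, the number of words of length $k$ and degree at most $H$ is

$$\binom{H+Dk}{Dk}\le\Big(\frac{2eH}k\Big)^{Dk}\le Q^k\Big(\frac{2eH}{k\sqrt L}\Big)^{Dk}.$$

The last factor increases with $k$ in this range. Since $j=\Theta(\sqrt{L/\log L})$, it is at most $\exp(O(j\log\log L))=e^{o(\Lambda)}$. SigTree therefore has at most

$$\sum_{m=0}^jJQ^m\cdot Q^{j-m+5}e^{o(\Lambda)}=Q^je^{o(\Lambda)}$$

entries. Moreover, $j\log Q=\sqrt{2L\log Q}+O(\log Q)=(1+o(1))\Lambda$.

**Finite precision**: Continue the subdivision to the first depth with $n\ge e^{L^2}$ blocks, and call these blocks cells. Then $n\le Qe^{L^2}$, and each cell has either at most one step or $\mu\le2/n$. Discarding words of length at least two from the cells' signatures causes a total error of at most $2/n$ in $\|\cdot\|_1$.

For the current cell, accumulate the at most $(H+1)^D$ single-letter sums to accuracy $e^{-3L^2}$. When the cell ends, multiply its truncated signature into the stored series of each block containing it, and round to accuracy $e^{-3L^2}$. By (7) and submultiplicativity, the final error is $O(1/n+nLe^{-3L^2})\le\delta$. Each stored entry takes $O(L^2)$ bits, and each accumulator takes $O(L^2+\log T)$ bits. This proves the deterministic bound.

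To remove the $\log T$ term, keep each step independently with probability $\pi=\min\{1,e^{8L^2}/T\}$ and give it weight $1/(\pi T)$. Each estimated sum is unbiased and has variance at most $e^{-8L^2}$. By Chebyshev's inequality and a union bound, all of them are accurate to $e^{-3L^2}/2$ with probability $1-o(1)$. By Markov's inequality, at most $e^{9L^2}$ steps are kept with probability $1-o(1)$. Accumulators of $O(L^2)$ bits now suffice, which bounds $\mathrm{Mem}_\epsilon$.

**Dimension and rank**: With exact entries, the updates (3) are continuous. The decoder is continuous on the compact set of attainable summaries, so it extends continuously to the whole space. This bounds $\mathrm{Dim}_{\epsilon/2}$.

Now take any continuous predictor of dimension $d$ with initial state $0$. Append two coordinates, one for the time and one for the current output. Interpolating between integer times gives an autonomous continuous update $s_t=\Psi(x_t,s_{t-1})$ on $\mathbb R^{d+2}$.

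Fix $\alpha>0$ and $\beta$. Networks with one tanh layer are dense in the continuous functions on any compact set [19]. Approximate $(\Psi(x,s)-\beta s)/\alpha$ by $V\tanh(Wx+U^1s+b)$ on a compact neighbourhood of the attainable pairs $(x,s)$. In the network (1) with $U=U^1V$, the vector $Vh_t$ follows the approximate update. Since $T$ is finite, a fine enough approximation makes the output error uniformly as small as desired. Hence $\mathrm{Rank}_\epsilon\le\mathrm{Dim}_{\epsilon/2}+2$, which completes the proof of Theorem 3.1. ∎

Conversely, suppose $U=U^1V$, where $V$ has $r$ rows. Then $(Vh_t,v^\top h_t)$ is the state of a continuous predictor, so

$$\mathrm{Dim}_\epsilon\le\mathrm{Rank}_\epsilon+1.\tag{8}$$

## B Lower Bound Analysis for FastRNN

The proofs use the index bound [16]. Suppose one party knows $\sigma\in\{\pm1\}^N$ and another knows an index $u$. A one-way message from which $\sigma(u)$ can be recovered with probability $2/3$ must have $\Omega(N)$ bits, even with shared randomness.

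**Nested commutators**: This step uses only two properties of pieces of input. Their signatures multiply under concatenation, and each piece $X$ has an inverse $X^{-1}$ of the same duration with $S(X^{-1})=S(X)^{-1}$.

Write $X\sim_n e$ if $S(X)=1+e+(\text{words longer than }n)$, where $e$ is a combination of words of length $n$. Put $[X,Y]=X^{-1}Y^{-1}XY$ and $[e,e']=ee'-e'e$. If $X\sim_ne$ and $Y\sim_{n'}e'$, then $[X,Y]\sim_{n+n'}[e,e']$, because

$$S([X,Y])-1=S(X)^{-1}S(Y)^{-1}\big(S(X)S(Y)-S(Y)S(X)\big).$$

If $n=n'$, then also $XY\sim_ne+e'$.

Fix $q\ge1$ and $\mu>0$, and suppose the following objects are given.

- Pieces $Z_0(\tau)\sim_q\tau e_o$ of duration one unit, for $\tau$ in some subset of $[-1,1]$.
- Pieces $Y_a(\ell)\sim_q\ell^qe_a$ of duration $\ell$ units, for $a\in[A]$ and integers $\ell\ge1$.
- Words $w_a$ of length $q$, for $a\in\{o\}\cup[A]$, such that $w_a$ has coefficient $\mu\mathbf 1[a=a']$ in $e_{a'}$.

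For a table $\sigma$ indexed by $[A]^i$, with values in that subset, define recursively

$$Z_i(\sigma)=\prod_{a=1}^A\Big[Z_{i-1}(\sigma(\cdot,a)),\ Y_a\big((4A)^{i-1}\big)\Big].$$

**Lemma B.1.** *The piece $Z_j(\sigma)$ lasts $(4A)^j$ units. For $u\in[A]^j$, the coefficient of $w_ow_{u_1}\cdots w_{u_j}$ in its signature is $\mu^{j+1}(4A)^{qj(j-1)/2}\sigma(u)$.*

*Proof.* Each level consists of $4A$ pieces of equal duration. By induction,

$$Z_j(\sigma)\sim_{q(j+1)}(4A)^{qj(j-1)/2}\sum_u\sigma(u)\,[\cdots[[e_o,e_{u_1}],e_{u_2}],\dots,e_{u_j}].$$

When such a bracket is expanded, the only product that begins with $e_o$ is $e_oe_{u_1}\cdots e_{u_j}$, and its sign is positive. All factors have length $q$, so coefficients can be read off factor by factor. ∎

**Storing and querying**: Take the letters $o,\#,1,\dots,A$. Given signals $s_a(t)$, define signatures as in (3), with $s_a(t)$ in place of $\phi_p(x_t)$. Discard all words with two equal adjacent letters. They span an ideal, so the other coefficients are unaffected.

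A *move* $a^{\pm}$ is a stretch of one time unit during which only $s_a$ is nonzero and $T^{-1}\sum_ts_a(t)=\pm\mu$. Its signature is exactly $1\pm\mu a$, so $a^+$ and $a^-$ are inverses. Lemma B.1 applies with $q=1$, with $Z_0(\pm1)=o^{\pm}$, and with $Y_a(\ell)$ consisting of $\ell$ copies of $a^+$.

Call $u\in[A]^j$ an *address* if its adjacent letters differ. The number $N$ of addresses lies between $(A-1)^j$ and $A^j$. Put $\sigma=1$ at all other indices. Let $\ell=\lfloor(4A)^j/(j+1)\rfloor$. For an address $u$, define

$$X(\sigma,u)=Z_j(\sigma)\,Y_\#(\ell)\,Y_{u_1}(\ell)\cdots Y_{u_j}(\ell).$$

This lasts at most $2(4A)^j$ units, and it is padded to length $T$ with zero signals.

The letter $\#$ does not occur in $Z_j(\sigma)$, and the signature of the suffix has no word longer than $j+1$. For an address $u'$, the word $o\,u'\#\,u'$ can therefore split between the two parts only immediately before $\#$. Hence

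$$S_{o\,u'\#\,u'}\big(X(\sigma,u)\big)=\gamma_0\,\sigma(u)\,\mathbf 1[u'=u],\qquad\gamma_0=\mu^{2j+2}(4A)^{j(j-1)/2}\ell^{\,j+1}.\tag{9}$$

**Chains of hidden units**: Let $\alpha=1/T$ and $\beta=1-\alpha$, with $T\ge2$. Fix $0<\eta\le1/2$ and $r\ge1$. Suppose that $|s_a(t)|\le1/2$ and that functions $\Theta_a$ satisfy

$$|\Theta_a(t,g)-s_a(t)g|\le|g|^{r+1}\qquad\text{for }|g|\le\eta.\tag{10}$$

For a word $w=a_1\cdots a_k$, define $g_0(t)=\eta\beta^t$ and

$$g_i(t)=\beta g_i(t-1)+\alpha\,\Theta_{a_i}\big(t,g_{i-1}(t-1)\big),\qquad g_i(0)=0 .$$

If $\Theta_{a_i}$ is a linear combination of activations, then $g_i$ is the same combination of FastRNN hidden units. The signal $g_0$ is also available, because a unit with constant activation $\eta$ has state $\eta-g_0(t)$.

**Lemma B.2.** *The chain satisfies $|g_k(T)-\eta\beta^{T-k}S_w|\le2\eta^{r+1}$.*

*Proof.* By (10), $|\Theta_a(t,g)|\le|g|$, so $|g_i(t)|\le\eta$ by induction. If $\Theta_a(t,g)$ were exactly $s_a(t)g$, the solution would be $\eta\beta^{t-i}S_{a_1\cdots a_i}([1,t])$, as substitution confirms. Let $d_i$ be the largest deviation of $g_i$ from this solution. Since $\alpha+\beta=1$, we have $d_i\le d_{i-1}/2+\eta^{r+1}$, and $d_0=0$. ∎

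Build one chain for each word $o\,u'\#\,u'$, and let $f$ be the average of the $N$ outputs. Since $\beta^T\ge1/4$, equation (9) gives

$$\sigma(u)\,f\big(X(\sigma,u)\big)\ge\eta\gamma-2\eta^{r+1},\qquad\gamma=\gamma_0/(4N).\tag{11}$$

If the right side is at least $2\epsilon$, the state of a predictor after reading $Z_j(\sigma)$ is a valid message for the index problem. Then $\mathrm{Mem}_\epsilon(f)=\Omega(N)$.

**Multiplication by tanh units**: Let $\Gamma=\{0,1/P,\dots,(P-1)/P\}^D$.

**Lemma B.3.** *For each $r\ge1$ there is a constant $C_r\ge1$ such that the following holds with $\kappa=e^{-C_rP}$. For every $\chi:\Gamma\to[-1,1]$ there is a finite sum*

$$\Theta(x,g)=\sum_lc_l\tanh(\theta_l^\top x+\lambda_lg+b_l),\qquad\sum_l|c_l|\le1,\quad\|\theta_l\|_1\le1,\quad|\lambda_l|\le1,$$

*such that $|\Theta(x,g)-\kappa\chi(x)g|\le|g|^{r+1}$ for all $x\in\Gamma$ and real $g$.*

*Proof.* Let $\mathcal C\subset\mathbb R^\Gamma$ be the convex hull of the functions $\pm\operatorname{sech}^2(\theta^\top x+b)$ with $\|\theta\|_1\le1$ and $b\in\mathbb R$. Take $\nu\in\mathbb R^\Gamma$ with $\|\nu\|_1=1$. By discrete Fourier inversion, some $p\in\{1,\dots,P\}^D$ has $|\sum_x\nu(x)e^{2\pi ip^\top x}|\ge P^{-D}$.

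Put $\theta=p/\|p\|_1$, $\omega=2\pi\|p\|_1$ and $\varphi(b)=\sum_x\nu(x)\operatorname{sech}^2(\theta^\top x+b)$. Then

$$\int\varphi(b)e^{-i\omega b}\,db=\frac{\pi\omega}{\sinh(\pi\omega/2)}\sum_x\nu(x)e^{2\pi ip^\top x},$$

so $\int|\varphi|\ge e^{-CP}$. On the other hand, $|\varphi(b)|\le4e^{2-2|b|}$, which gives

$$\int|\varphi|\le\|\varphi\|_\infty^{1/2}\int|\varphi|^{1/2}\le4e\,\|\varphi\|_\infty^{1/2}.$$

The support function of $\mathcal C$ at $\nu$ is thus at least $e^{-C'P}$. By separation, $\mathcal C$ contains the open cube of that radius. In particular it contains $\tfrac12e^{-C'P}\chi$.

Choose $d_0,\dots,d_r$ so that $\sum_id_i\,\psi(i/r)=\psi'(0)$ for every polynomial $\psi$ of degree at most $r$. By Taylor's theorem, uniformly in real $y$,

$$\sum_id_i\tanh(y+ig/r)=g\operatorname{sech}^2y+O_r(|g|^{r+1}).$$

Substitute this into the convex combination representing $\tfrac12e^{-C'P}\chi$, and scale the result down. ∎

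**Proof of Theorem 3.2 for bits**: Fix $\xi\in(0,1)$, and set

$$r=\lceil2/\xi\rceil,\qquad\eta=\epsilon^{\xi/2},\qquad P=\lfloor\sqrt L\rfloor,\qquad A=\lfloor(P^D-5)/2\rfloor .$$

Let $j$ be the largest integer with $j\le(1-\xi)\sqrt{2L/\log(4A)}$ and $2(4A)^j\le T$. If $j<1$, then $\log T=o(\Lambda)$, and the bound $\mathrm{Mem}_\epsilon\ge1$ given by a single unit suffices. So assume $j\ge1$.

Assign two points of $\Gamma$ to each of the $A+2$ letters, and reserve one further point for padding. Let $\chi_a$ equal $+1$ and $-1$ at the two points of $a$, and $0$ elsewhere. Lemma B.3 gives (10) with $s_a(t)=\kappa\chi_a(x_t)$. Each chain unit reads one combination of hidden units with $\ell_1$ norm at most $1$, and $\|v\|_1\le1$. Hence $f\in\mathcal F_\infty(1)$.

A move repeats one point for $n_0=\lfloor T/(2(4A)^j)\rfloor$ steps, so $\mu=\kappa n_0/T\ge\kappa(4A)^{-j}/4$. Also $\ell\ge(4A)^j/(2j+2)$. Thus

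$$\gamma_0\ge(\kappa/4)^{2j+2}\,(2j+2)^{-(j+1)}\,(4A)^{-j(j+3)/2}.$$

Since $j=O(\sqrt{L/\log L})$,

$$\log(1/\gamma)\le\tfrac12j^2\log(4A)+O_r(jP+j\log L)\le(1-\xi)^2L+o(L).$$

So $\gamma\ge\epsilon^{1-\xi}$ for small $\epsilon$. The right side of (11) is then at least $\epsilon^{1-\xi/2}-2\epsilon\ge2\epsilon$, and $\mathrm{Mem}_\epsilon(f)=\Omega(N)$. As $\log(4A)=\frac D2\log L+O(1)$,

$$\log N\ge j\log(A-1)\ge\min\{(1-\xi)\Lambda,\ \log T\}-o(\Lambda).$$

Letting $\xi$ tend to $0$ slowly enough proves the claim.

**Proof of Theorem 3.2 for dimension and rank**: Let $T\ge\epsilon^{-2}$. Define $Z_0(\tau)$ for every $\tau\in[-1,1]$ as follows. Its first $\lfloor n_0(1+\tau)/2\rfloor$ inputs are the positive point of $o$. The next input, if any, interpolates between the two points of $o$, with the fractional part of $n_0(1+\tau)/2$ as the weight of the positive one. The remaining inputs are the negative point. Use $Z_0(-\tau)$ in place of the inverse. Then $Z_j(\sigma)$ has fixed length and is continuous in $\sigma\in[-1,1]^N$.

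When $n_0(1+\tau)/2$ is an integer, the signatures of $Z_0(\pm\tau)$ are exactly $1\pm\tau\mu o$, so (9) remains valid. Rounding each entry of $\sigma$ to a nearest such value fixes the entries $\pm1$ and changes at most one input per time unit. Since $\beta+\alpha\|U\|_{\infty\to\infty}\le1$, each changed input alters $f$ by at most $2/T$. The total change is at most $2(4A)^j/T=o(\epsilon)$. Therefore

$$\sigma(u)f(X(\sigma,u))>\epsilon\qquad\text{whenever }|\sigma(u)|=1 .$$

Suppose a continuous predictor has fewer than $N$ state variables. Apply the Borsuk–Ulam theorem on the boundary of $[-1,1]^N$. It gives a $\sigma$ for which $Z_j(\sigma)$ and $Z_j(-\sigma)$ lead to the same state. Choose $u$ with $|\sigma(u)|=1$. The predictor returns the same value on $X(\sigma,u)$ and $X(-\sigma,u)$, but the true outputs differ by more than $2\epsilon$. So $\mathrm{Dim}_\epsilon(f)\ge N$, and (8) gives $\mathrm{Rank}_\epsilon(f)\ge N-1$. ∎

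### B.1 Proof of Theorem 3.3

A Frobenius bound allows only a few units to read the input strongly. These units will detect the letters, and the chains will read their states. Let $P=\lfloor L^{1/5}\rfloor$, $A=\lfloor(P-9)/4\rfloor$ and $j=\lfloor c_0\sqrt{L/\log L}\rfloor$, where $c_0$ is a small constant. Put $n_0=\lfloor T/(4(4A)^j)\rfloor$.

**Detectors**: Use only the first input coordinate. Put $\tau_i=i/(4P^2)$ for $i\in[P]$. Choose points $x^i\in[0,1]$ with $\tanh(x^i/(2P))=\tau_i$, and biases with $\tanh b_l=\tau_l$. The addition formula gives

$$\tanh\Big(\frac{x^i}{2P}+b_l\Big)=\frac1{\tau_l}+\frac{\tau_l-1/\tau_l}{1+\tau_i\tau_l}.$$

The matrix $[1/(1+\tau_i\tau_l)]$ is a rescaled Cauchy matrix, so it is nonsingular. Its entries are ratios of integers at most $17P^4$. By Cramer's rule, its inverse has entries of size $e^{O(P^2\log P)}$.

Add one unit with constant activation $1/(4P)$. Then there is a $\kappa\le1/2$ with $\log(1/\kappa)=O(P^2\log P)$ such that every function $\kappa\chi$ with $|\chi|\le1$ is, on these $P$ points, a combination of the $P+1$ activations with $\ell_1$ norm at most $1$.

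Assign four points to each letter $a$, and reserve one point for padding. Let $\chi_a$ take the values $1,-\beta^{n_0},-1,\beta^{n_0}$ at the points of $a$, and $0$ elsewhere. The corresponding combination of states satisfies

$$\Phi_a(t)=\beta\Phi_a(t-1)+\alpha\kappa\chi_a(x_t).$$

The move $a^+$ presents the first point for $n_0$ steps and then the second for $n_0$ steps. During it, $\Phi_a$ rises to $\kappa(1-\beta^{n_0})$ and falls back exactly to $0$, while the other $\Phi_{a'}$ remain $0$. The move $a^-$ uses the other two points and reverses the sign.

**Chains**: Let $n_1=4(2j+2)N$ and $\lambda=1/(8n_1)$. Define

$$\Theta_a(t,g)=-\frac\lambda4\sum_{\iota,\iota'=\pm1}\iota\iota'\tanh\big(\lambda+\iota\lambda\Phi_a(t-1)+\iota'g\big).$$

By Taylor's theorem, (10) holds with $r=2$ and $s_a(t)=\psi(\Phi_a(t-1))$, where

$$\psi(\Phi)=\tfrac\lambda2\big(\operatorname{sech}^2(\lambda-\lambda\Phi)-\operatorname{sech}^2(\lambda+\lambda\Phi)\big).$$

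This function is odd, and $\lambda^3\Phi/2\le\psi(\Phi)\le\lambda$ for $0\le\Phi\le1/2$. The moves therefore have signatures $1\pm\mu a$ with a common $\mu$. Using $1-\beta^i\ge i/(2T)$ for $i\le T$, we obtain

$$\lambda^3\kappa\,(n_0/T)^2/8\le\mu\le\lambda(4A)^{-j}.$$

It follows that $\gamma\le\lambda^2$. Moreover $\log(1/\mu)=O(j\log L)$, so $\log(1/\gamma)=O(j^2\log L)$, with absolute implied constants once $\epsilon$ is small.

Take $\eta=\gamma$, and obtain $g_0$ by reading a unit of constant activation $\eta/\lambda$ with weight $\lambda$. Each of the $n_1$ chain units has zero input weights, a bias of size at most $2\lambda$ and a row of $U$ with $\ell_1$ norm at most $2\lambda$. The other $P+2$ units have zero rows in $U$, and their input weights and biases are $O(1/P)$. Also $\|v\|_1\le1$. All four required norms are thus at most $1$.

For small $c_0$, the right side of (11) is at least $\gamma^2/2\ge2\epsilon$. Hence $\mathrm{Mem}_\epsilon(f)=\Omega((A-1)^j)\ge\exp(c\sqrt{L\log L})$. ∎

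### B.2 Proof of Proposition 3.5

Use a one-dimensional grid $\Gamma$ with $P=2N+1$ points, and set $\eta=1/(2P)$. Let $\theta=x^0\pm\eta$ for a grid point $x^0$. For $x\in\Gamma$ and $|g|\le\eta$,

$$\mathrm{clip}(x+1-\theta+g)-\mathrm{clip}(x+1-\theta)=g\,\mathbf 1[x<\theta].$$

Subtracting the two choices of $\theta$, four units compute $\tfrac14g\,\mathbf 1[x=x^0]$ exactly, with coefficients of total mass $1$. The chains of Lemma B.2 then have no error.

Label the grid points $1,\dots,N$, $\bar1,\dots,\bar N$ and a blank. Let $f$ average the chains for the words $a\bar a$. The prefix has $N$ slots of $\lfloor T/(2N)\rfloor$ steps. Slot $a$ holds the letter $a$ if $\sigma(a)=1$, and blanks otherwise. The query for $u$ presents $\bar u$ for $\lfloor T/2\rfloor$ steps, followed by blanks.

The output is $0$ if $\sigma(u)=-1$, and at least $c'/N^3$ otherwise. Taking $N=\lfloor c''\epsilon^{-1/3}\rfloor$ with $c''$ small and applying the index bound completes the proof. ∎

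## C Analysis for Controlled Differential Equations

This appendix proves Theorem 3.4. The letters are $1,\dots,D$, and $S_w(I)$ is the iterated integral of $x$ over $I$. Signatures again multiply, and $|S_w(I)|\le\mu(I)^{|w|}/|w|!$, where $\mu(I)$ is the length of $I$.

**Upper bound**: Use SigTree with $Q=D$, equal subintervals and no degree cutoff. The proof of Lemma A.2 applies unchanged, since it requires only $Q\ge2$ and $\log Q=O(\log L)$.

Lemma A.1 is replaced by the classical Chen–Fliess expansion. For $w=a_1\cdots a_k$, its coefficient $G_w(h)$ is the mixed derivative at $u=0$ of the composition of the steps $h\leftarrow h+u_iF_{a_i}(h)$. The polydisc argument of Lemma A.1 gives $\|G_w\|\le(4R^2k)^k$. The remainder after order $k-1$ is a sum of $D^k$ iterated integrals of such coefficients along the trajectory. It is at most $(C\mu(I))^k$, which tends to $0$ on blocks at depth $0$.

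The decoding argument of Appendix A now gives error $o(\epsilon)$. The code has

$$O(jJD^{j+5})=\exp\big((1+o(1))\sqrt{2L\log D}\big)$$

entries. Each is continuous in $x$ and can be rounded to $O(L^2)$ bits.

**Lower bound**: Every coordinate $S_w([0,1])$ is the output of the linear chain $h_i'=x_{a_i}h_{i-1}$ with $h_0\equiv1$. This chain is $R$-regular in the $\ell_\infty$ norm for every $R\ge3$. Running a path backwards inverts its signature.

Two classical facts are needed. By Witt's formula [20], the Lie elements that are homogeneous of length $q$ form a space of dimension between $D^q/(2q)$ and $D^q$. By Chow's theorem [21, Chapter 7], for each such element $e$ there is a piecewise-linear path $X$ with $X\sim_qe$.

Fix a large $q$, and call that dimension $A+1$. Choose words $w_o,w_1,\dots,w_A$ whose coefficients form a coordinate system on the space, and realize the dual basis by paths. Take the time unit to be $(4A)^{-j}$. Rescaling these finitely many paths gives admissible pieces $Z_0(1)$ and $Y_a(\ell)$ for Lemma B.1, with $\mu=c_q(4A)^{-qj}$.

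For $\tau\in[-1,1]$, obtain $Z_0(\tau)$ by multiplying the control of $Z_0(1)$, or of its inverse if $\tau<0$, by $|\tau|^{1/q}$. This is continuous in $\tau$. By Lemma B.1, $N=A^j$ coordinates of the signature of $Z_j(\sigma)$ equal $\gamma\sigma(u)$, where

$$\log(1/\gamma)=\tfrac12qj^2\log(4A)+O_q(j).$$

Take $j=\lfloor(1-\xi)\sqrt{2L/(q\log(4A))}\rfloor$, so that $\gamma>\epsilon$ for small $\epsilon$. The $2^N$ sign tables must then receive distinct codes. The Borsuk–Ulam argument of Appendix B likewise shows that a continuous code has at least $N$ coordinates. Finally,

$$\log N=(1-\xi-o(1))\sqrt{2L}\;\frac{\log A}{\sqrt{q\log(4A)}},$$

and the fraction tends to $\sqrt{\log D}$ as $q\to\infty$. Since $q$ and $\xi$ are arbitrary, this matches the upper bound.

**A single partition**: Suppose a code stores signatures up to length $n$ on a fixed partition with $m$ intervals. Even in log-signature form, it has at least $mD^n/(2n)$ coordinates.

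For every $k$ there is a path of $O(k^2)$ unit coordinate segments with $X\sim_ke$, where $e\ne0$ has integer coefficients. For $k=1$ use one segment, and for $k=2$ use a square. For $k\ge3$, take the commutator of the paths for two distinct lengths that sum to $k$ and are at most $k/2+1$. The resulting bracket is nonzero because commuting elements of a free Lie algebra are proportional [20]. The recursion has depth $\log_2k+O(1)$, and each level at most quadruples the number of segments.

Take $k=n+1$. Scale this path to fit in a longest interval of the partition, and set $x=0$ elsewhere. It has the same code as $x\equiv0$, yet one coordinate of its signature has size at least $(Cn^2m)^{-(n+1)}$. This must be at most $2\epsilon$. The logarithm of the number of coordinates is therefore at least

$$\frac{L-1}{n+1}+n\log D-O(\log(n+1))\ \ge\ (2-o(1))\sqrt{L\log D}.\qquad∎$$
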